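\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dir}{\mathsf{e}}

\begin{document}

\title{The Hessian Lagrangian in Optimization:\\ A Sharp Regularity Threshold and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum can be added to natural gradient flow by using the Hessian metric of a function $h$ as the kinetic energy. Wibisono, Wilson and Jordan considered this \emph{Hessian Lagrangian}, found no convergence rate for it, and used the Bregman Lagrangian instead. We determine how much of their accelerated rate it retains. The objective is smooth and convex, $\frac12 I\preceq\nabla^2h\preceq 2I$, the damping is nonnegative and prescribed in advance, and time is normalized so that the force has unit weight. The answer depends on the modulus of continuity $\omega$ of $\nabla^2h$. Convergence can be guaranteed if and only if $\int_0^1\omega(s)^2s^{-2}\,ds<\infty$. When the integral diverges, for every damping there is an $h$ for which the flow converges to a point that is not the minimizer, even for a quadratic objective. For every $\omega$ and every time $T$, we find the best worst-case error over all dampings, up to absolute constants, in terms of the smoothness constant and the radius of the initial level set. For Hessians that are H\"older continuous with exponent $\theta$, this error is $\Theta(T^{-1-\theta})$ if $\theta>1/2$, and it does not tend to zero if $\theta\le1/2$.
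\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient method~\cite{Nesterov83} has a mechanical model: a particle that moves in the potential $f$ under friction $3/t$ minimizes a convex $f$ at rate $O(1/t^2)$~\cite{SBC}. If the geometry is generated by a convex function $h$, there are two natural ways to measure the kinetic energy of the particle. One uses the Bregman divergence of $h$. It gives the Bregman Lagrangian of Wibisono, Wilson and Jordan~\cite{WWJ}, whose flow has error at most $4D_h(x^*,x_0)/t^2$ regardless of how $\nabla^2h$ varies (see also~\cite{KBB}). The other uses the Riemannian metric $\nabla^2h$, as classical mechanics and natural gradient flow~\cite{ABB} both suggest. It gives the Hessian Lagrangian.

The second choice is much less well understood. Wibisono and Wilson~\cite[Section~5.1]{WW} note that they have no guarantee for it. In~\cite[Section~4 and Appendix~B.2]{WWJ} the difficulty is attributed to the third derivative of $h$ in the equation of motion, and it is left open whether this Lagrangian has useful properties. It has thus been unclear whether the Bregman divergence is needed for acceleration or only for its proof.

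In this paper we settle the question for well-conditioned $h$ and prescribed nonnegative damping, with matching upper and lower bounds. The Hessian Lagrangian does attain the rate $1/t^2$ when $\nabla^2h$ is $M$-Lipschitz, but it loses a factor $1+MR$, where $R$ is the radius of the initial level set. With a Hessian that is H\"older of exponent $\theta\in(\frac12,1)$, the best rate is $1/t^{1+\theta}$. At $\theta=\frac12$ the guarantee disappears altogether, and the particle can come to rest on a slope. The metrics that cause this can be uniformly as close to the Euclidean one as we wish. On the same problems the Bregman flow keeps its rate $1/t^2$, and natural gradient flow keeps its rate $1/t$.

The exponent $\frac12$ comes from the symmetry of $\nabla^3h$, which makes the particle feel the metric only through its values along the trajectory. A loop of size $\varepsilon$ in these values can turn the velocity by an angle of order $\varepsilon^2$. If the loop takes a distance $\ell$, the turn per unit length is $\omega(\ell)^2/\ell$. Loops at different scales add up, and the resulting sideways force can hold the particle up as lift holds a glider. A second effect, a resonance between the metric and a stiff direction of $f$, produces the exponent $1+\theta$.

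The closest earlier results concern other settings. Laraki and Mertikopoulos~\cite{LM} study the asymptotic behavior of inertial dynamics for smooth separable Hessian metrics on the simplex. Accelerated rates on Riemannian manifolds~\cite{AOBL,DL} assume geodesic convexity or a weakened form of it, which a convex $f$ need not have in a Hessian metric. The known obstructions to non-Euclidean acceleration are oracle lower bounds, under negative curvature~\cite{HM,CB} or relative smoothness~\cite{DTAB,AO}. Our problems are smooth and convex in the usual sense, so they present no such obstruction. Bolte and Pauwels~\cite{BP} construct a first-order Hessian flow with two accumulation points; in our example it is the function values that fail to reach the minimum.

Several of our tools are classical. The role of area and of the exponent $\frac12$ is familiar from Young integration and rough paths~\cite{Young,Lyons}, and Lemma~\ref{Lem:Transport} is a sewing argument in the style of~\cite{FPM}. Steering by fast oscillations is standard in control theory~\cite{SL}. We select scales as Oskolkov~\cite{Oskolkov} does, and we build $h$ by Whitney's extension method~\cite{Whitney,Stein}.

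Section~\ref{Sec:Hess} states the main results. Section~\ref{Sec:Upper} proves the upper bounds, and Section~\ref{Sec:Lower} constructs the examples. Section~\ref{Sec:Further} examines the customary damping $r/t$, and Section~\ref{Sec:Disc} lists open questions. The longer proofs are in Appendix~\ref{App}.

\subsection{Problem setting}

Unless stated otherwise, $f\colon\R^d\to\R$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a unique minimizer $x^*$. For an initial point $x_0$, we let $R$ be a bound on the radius of the level set:
\begin{equation}\label{Eq:R}
\|x-x^*\|\le R\quad\text{whenever } f(x)\le f(x_0).
\end{equation}
Vectors carry the Euclidean norm and matrices the operator norm. The Bregman divergence of $h$ is $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,2]$ that vanishes exactly at $0$. We write $\Hc_\omega$ for the set of $h\in C^2(\R^d)$ such that, for all $x$ and $y$,
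\[
\tfrac12I\preceq\nabla^2h(x)\preceq2I,\qquad \|\nabla^2h(x)-\nabla^2h(y)\|\le\omega(\|x-y\|).
\]
Our results are expressed through
\begin{equation}\label{Eq:K}
K=\int_0^\infty\frac{\omega(s)^2}{s^2}\,ds\in(0,\infty],\qquad \Gamma(\ell)=K+\frac{\omega(\ell)}{\ell}.
\end{equation}
By concavity, $\omega(\ell)/\ell$ and $\Gamma(\ell)$ are nonincreasing. By monotonicity, $\omega(\ell)^2\le\ell K$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{The Hessian Lagrangian}\label{Sec:Hess}

The family of Hessian Lagrangians in~\cite{WWJ} is
\[
\mathcal L(X,V,t)=e^{\gamma_t}\Big(\tfrac12\langle\nabla^2h(X)V,V\rangle-e^{\beta_t}f(X)\Big).
\]
A rate in continuous time has meaning only once the clock is fixed. Using $\int e^{\beta_t/2}dt$ as the time variable replaces $(\beta,\gamma)$ by $(0,\gamma+\beta/2)$, so we take $\beta=0$. This is the clock in which Nesterov's equation and its Bregman version have rate $1/t^2$. The remaining parameter is the \emph{damping} $a_t=\dot\gamma_t$, which may be any nonnegative $C^\infty$ function on $[0,\infty)$.

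Let $H_t=\nabla^2h(X_t)$. Since $\nabla^3h$ is symmetric, $\nabla^3h(X_t)\dot X_t\dot X_t=\dot H_t\dot X_t$, and the Euler-Lagrange equation reads
\begin{equation}\label{Eq:EL}
H_t(\ddot X_t+a_t\dot X_t)+\tfrac12\dot H_t\dot X_t+\nabla f(X_t)=0,\qquad X_0=x_0,\quad\dot X_0=0.
\end{equation}
A \emph{trajectory} is a solution on $[0,\infty)$ that stays in an open set on which $h$ is $C^\infty$. Its energy satisfies
\begin{equation}\label{Eq:Energy}
\E_t=\tfrac12\langle H_t\dot X_t,\dot X_t\rangle+f(X_t)-f(x^*),\qquad \dot\E_t=-a_t\langle H_t\dot X_t,\dot X_t\rangle.
\end{equation}
In particular, $\E_t\le\E_0\le LR^2/2$ and $\|X_t-x^*\|\le R$. If $h\in\Hc_\omega$ is $C^\infty$ everywhere, the trajectory exists and is unique.

\subsection{A threshold for convergence}

Our first result identifies the regularity of $h$ that is needed for the flow to minimize $f$ at all.

\begin{theorem}\label{Thm:Threshold}
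Let $\omega$ be a modulus.
\begin{enumerate}
\item[(a)] Suppose $K<\infty$, and let the damping be nonincreasing with $\int_0^\infty a_t\,dt=\infty$. Then $f(X_t)\to f(x^*)$ along every trajectory with $h\in\Hc_\omega$.
\item[(b)] Suppose $K=\infty$. Fix any damping, any $C^\infty$ function $f$ on $\R^2$, any $x_0$ with $\nabla f(x_0)\ne0$, and any $\varepsilon>0$. Then there is an $h\in\Hc_\omega$, of class $C^\infty$ outside a single point $x_\infty$, whose trajectory converges to $x_\infty$ and has total length at most $\varepsilon$.
\end{enumerate}
\end{theorem}

Part (b) applies to $f(x)=\frac12\|x\|^2$. The trajectory never reaches $x_\infty$, so it is a classical solution for all time. Multiplying $\omega$ by a small constant keeps $K=\infty$, so the metric can be made arbitrarily close to a constant one. In our construction that constant metric is $I$.

\subsection{The optimal rate}

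Fix $\omega$, $L$ and $R$. Let $\Err_T(a)$ be the supremum of $f(X_T)-f(x^*)$ under the damping $a$. The supremum is over all dimensions, all $C^\infty$ functions $h\in\Hc_\omega$, and all pairs $(f,x_0)$ with constants $L$ and $R$. Define
\begin{equation}\label{Eq:Zeta}
\zeta(t)=1+R\,\Gamma\Big(\frac{R}{\sqrt L\,t}\Big)=1+RK+\sqrt L\,t\;\omega\Big(\frac R{\sqrt L\,t}\Big).
\end{equation}
When $K<\infty$, the function $\zeta(t)$ is nondecreasing and $\zeta(t)/t$ is nonincreasing.

\begin{theorem}\label{Thm:Rate}
For every modulus $\omega$ and all $L,R,T>0$,
\begin{equation}\label{Eq:Rate}
c\,\min\Big\{LR^2,\ \frac{\zeta(T)R^2}{T^2}\Big\}\;\le\;\inf_a\,\Err_T(a)\;\le\;C\,\min\Big\{LR^2,\ \frac{\zeta(T)R^2}{T^2}\Big\}.
\end{equation}
For each damping, there is a problem in $\R^3$ on which the error is at least the left side at all times $t\le T$. If $K<\infty$, the upper bound holds simultaneously for all $T$ under any nonincreasing damping with
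\begin{equation}\label{Eq:Damping}
B\,\zeta(t)/t\le a_t\le2B\,\zeta(t)/t\qquad\text{for } t\ge L^{-1/2},
\end{equation}
where $B$ is a suitable absolute constant.
\end{theorem}

For the H\"older modulus $\omega(s)=\min\{2,Ms^\theta\}$ we have $K=\frac{8\theta}{2\theta-1}(M/2)^{1/\theta}$ if $\theta>\frac12$, and $K=\infty$ otherwise. This gives the following.

\begin{corollary}
Let $\omega(s)=\min\{2,Ms^\theta\}$ with $M>0$ and $0<\theta\le1$.
\begin{enumerate}
\item[(a)] If $\theta=1$, the optimal error is of order $\min\{LR^2,(1+MR)R^2/T^2\}$.
\item[(b)] If $\frac12<\theta<1$, it is of order $ML^{(1-\theta)/2}R^{2+\theta}/T^{1+\theta}$ for all large $T$. It is attained by a damping that decays like $t^{-\theta}$.
\item[(c)] If $\theta\le\frac12$, it is of order $LR^2$ for every $T$.
\end{enumerate}
\end{corollary}

In the Euclidean case the damping $t^{-\theta}$ is known to give the rate $1/t^{1+\theta}$~\cite{AC}. There it is a suboptimal choice; for a H\"older Hessian with $\frac12<\theta<1$, no damping has a better worst-case order.

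\section{Upper bounds}\label{Sec:Upper}

Throughout this section $K<\infty$. In terms of the momentum $P_t=H_t\dot X_t$, equation~\eqref{Eq:EL} becomes
\begin{equation}\label{Eq:Mom}
\dot P_t=\tfrac12\dot H_tH_t^{-1}P_t-a_tP_t-\nabla f(X_t).
\end{equation}
We have no pointwise bound on the first term, so we bound its accumulated effect. Let $\Psi(t,s)$ be the solution of $\partial_t\Psi=\frac12\dot H_tH_t^{-1}\Psi$ with $\Psi(s,s)=I$. This is parallel transport of covectors along the trajectory.

\begin{lemma}\label{Lem:Transport}
If the trajectory has length at most $\ell\le1/K$ between the times $s$ and $t$, then $\|\Psi(t,s)-I\|\le C\ell\,\Gamma(\ell)$.
\end{lemma}

Averaging the transported momentum over a stretch of length $\ell$ removes $\dot H_t$ from~\eqref{Eq:Mom}. This leads to the next inequality, in which $D_t=D_h(x^*,X_t)\in[0,R^2]$. The two lemmas are proved in Appendices~\ref{App:Transport} and~\ref{App:Virial}.

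\begin{lemma}\label{Lem:Virial}
There is an absolute constant $c_1\in(0,1]$ with the following property. For every $0<\ell\le c_1/K$ there is a locally Lipschitz function $\V_t$ such that $|\V_t|\le CR\sqrt{\E_t}$ and, for almost every $t$,
\begin{equation}\label{Eq:Virial}
\E_t+\dot\V_t+a_t\dot D_t\;\le\;C\big(1+R\Gamma(\ell)\big)\|\dot X_t\|^2+CR\,\Gamma(\ell)\,\ell^2\,(L+a_t^2).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{Thm:Threshold}(a)]
Multiply~\eqref{Eq:Virial} by $a_t$ and integrate over $[0,T]$. Since $a$ is nonincreasing and $\V$ and $D$ are bounded, integration by parts bounds $\int a\dot\V$ and $\int a^2\dot D$ uniformly in $T$. By~\eqref{Eq:Energy}, $\int a\|\dot X\|^2\le2\E_0$. As $\E$ is nonincreasing, we get
\[
\E_T\le\frac{A_\ell}{\int_0^Ta_t\,dt}+CR\,\Gamma(\ell)\,\ell^2(L+a_0^2),
\]
where $A_\ell$ does not depend on $T$. Let $T\to\infty$ and then $\ell\to0$.
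\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Thm:Rate}]
The bound $LR^2/2$ always holds, so assume $K<\infty$ and~\eqref{Eq:Damping}. Let $T\ge2/\sqrt L$, $\rho=R/(\sqrt LT)$ and $\ell=\min\{\rho,c_1/K\}$. If $\ell<\rho$, then $\omega(\ell)/\ell\le2K/c_1$. So in both cases $\Gamma(\rho)\le\Gamma(\ell)\le C\Gamma(\rho)$. We also have $\ell\Gamma(\ell)\le3$ and $\ell\le R$, whence $\ell\zeta(T)\le4R$. It follows that on $[T/2,T]$ the last term of~\eqref{Eq:Virial} is at most $C(1+B^2)\zeta(T)R^2/T^2$.

Now integrate~\eqref{Eq:Virial} over $[T/2,T]$. On this interval $\int a\dot D\ge-a_{T/2}R^2$ and $\int\|\dot X\|^2\le2\E_{T/2}/a_T$. Hence
\[
\frac T2\,\E_T\le CR\sqrt{\E_{T/2}}+\frac{CT}{B}\,\E_{T/2}+C(1+B^2)\frac{\zeta(T)R^2}{T}.
\]
We apply Young's inequality to the first term and fix $B$ large enough to obtain
\[
\E_T\le\tfrac18\E_{T/2}+C\,\zeta(T)R^2/T^2.
\]
The ratio $q(T)=T^2\E_T/(\zeta(T)R^2)$ therefore satisfies $q(T)\le\frac12q(T/2)+C$. Since $q(T)\le2$ for $T\le2/\sqrt L$, it is bounded by an absolute constant.
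\end{proof}

\section{Lower bounds}\label{Sec:Lower}

We treat the path $H_t$ in~\eqref{Eq:EL} as a control, choose it to keep the particle slow, and then find a function $h$ whose Hessian takes these values along the resulting curve.

\subsection{The metric as a control}

Write $H_t=Q_t^\top Q_t$ and $U_t=Q_t\dot X_t$. Substituting into~\eqref{Eq:EL} gives the equivalent system
\begin{equation}\label{Eq:Control}
\dot X=Q^{-1}U,\qquad \dot U=\Omega U-aU-Q^{-\top}\nabla f(X),\qquad\Omega=\tfrac12\big(\dot QQ^{-1}-(\dot QQ^{-1})^\top\big).
\end{equation}
Since $\Omega$ is skew-symmetric, the energy identity~\eqref{Eq:Energy} holds for every smooth invertible path $Q_t$. The next lemma, proved in Appendix~\ref{App:Extension}, shows that a control comes from a Hessian metric if the curve advances steadily in one direction and the control has a small enough modulus.

\begin{lemma}\label{Lem:Extension}
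There is an absolute constant $c_*\in(0,1]$ with the following property. Let $d\le3$, let $n$ be a unit vector, and let $X\colon[\xi_0,\xi_1]\to\R^d$ be $5$-Lipschitz with $\langle X(\xi),n\rangle=\xi$. Let $H(\xi)$ be symmetric matrices, equal to $I$ near $\xi_0$, such that
\[
\|H(\xi)-H(\xi')\|\le c_*\,\omega(|\xi-\xi'|).
\]
Assume that $X$ and $H$ are $C^\infty$ on $(\xi_0,\xi_1)$. Then there is an $h\in\Hc_\omega$, of class $C^\infty$ outside $X(\xi_1)$, with $\nabla^2h(X(\xi))=H(\xi)$ for all $\xi$. If $H=I$ near $\xi_1$, then $h$ can be taken $C^\infty$ everywhere.
\end{lemma}

\subsection{Limiting the speed}

We work in $\R^3$ with a model potential of slope $g>0$,
\begin{equation}\label{Eq:Model}
f_0(x,y,z)=\phi(x,y)+\tfrac L2z^2,\qquad \phi\in C^\infty(\R^2),\qquad\|\nabla\phi-(0,g)\|\le g/100.
\end{equation}
We think of $y$ as altitude. Let $\dir(\vartheta)=(\cos\vartheta,\sin\vartheta,0)$, and define a convex planar cone and its axis by
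\[
\mathcal C=\{u\,\dir(\vartheta):u\ge0,\ -7\pi/12\le\vartheta\le\pi/4\},\qquad n=\dir(-\pi/6).
\]
Then $\langle V,n\rangle\ge\|V\|/4$ for $V\in\mathcal C$, and $(-\nabla\phi,0)\in\mathcal C$ everywhere.

Fix $\chi\in C_c^\infty(0,\frac1{10})$ with $\int\chi^2=1$. For an initial angle $\vartheta_0\in[-7\pi/12,\pi/4]$, put
\[
\vartheta(s)=\vartheta_0+\Big(\frac\pi6-\vartheta_0\Big)\int_0^s\chi^2,\qquad0\le s\le1.
\]
This describes a quick turn followed by a climb at angle $\pi/6$. The main step of the construction is that a small change in the metric can force this maneuver. The proof is in Appendix~\ref{App:Turn}.

\begin{lemma}\label{Lem:Turn}
There are absolute constants $\delta\in(0,\frac14]$ and $C_1$ with the following property. Consider~\eqref{Eq:Control} with potential $f_0$ on an interval $[t_0,t_0+\tau]$. Suppose that at time $t_0$ we have $z=0$ and $\dot X=u\,\dir(\vartheta_0)\in\mathcal C$, where $0<v/2\le u\le v$. Suppose also that
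\[
\int_{t_0}^{t_0+\tau}a_t\,dt\le4\delta,\qquad g\tau\le\delta v,\qquad v\tau\,\Gamma(v/\sqrt L)\ge C_1.
\]
Then there is a smooth path $Q_t$, equal to $I$ near both ends, such that
\begin{equation}\label{Eq:Turn}
\|Q_t-Q_{t'}\|\le\frac{c_*}{60}\,\omega(v|t-t'|),\qquad\big\|\dot X_{t_0+s\tau}-u\,\dir(\vartheta(s))\big\|\le\frac u{100},\qquad Lz_t^2\le v^2,
\end{equation}
and $z=\dot z=0$ at time $t_0+\tau$. If $K=\infty$, then $Q_t$ can be taken to act only on the $(x,y)$-plane, and $z\equiv0$.
\end{lemma}

A climb reduces the speed, and so does strong damping. We can therefore limit the speed under any damping. Call a state \emph{$v$-admissible} if $z=0$, $\dot X\in\mathcal C$ and $\|\dot X\|\le v$. Write $\xi_t=\langle X_t,n\rangle$ and $c_2=\delta/C_1$.

\begin{lemma}\label{Lem:Speed}
Suppose $g\le c_2v^2\,\Gamma(v/\sqrt L)$, and let $\tau=\delta v/g$. For any damping and any $v$-admissible state at time $t_0$, there is a smooth control on $[t_0,t_0+\tau]$, equal to $I$ near both ends, for which the final state is $(1-\delta/10)v$-admissible. Moreover, for $t,t'\in(t_0,t_0+\tau]$,
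\begin{equation}\label{Eq:Speed}
\|\dot X_t\|\le2v,\qquad Lz_t^2\le v^2,\qquad\dot\xi_t\ge\tfrac15\|\dot X_t\|>0,\qquad\|H_t-H_{t'}\|\le\tfrac{c_*}2\,\omega(|\xi_t-\xi_{t'}|).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the initial speed and $A$ the integral of $a$ over the interval. If $u<v/2$ or $A>4\delta$, take $Q=I$. Then $z\equiv0$, and the velocity is a positive combination of the initial velocity and values of $-\nabla\phi$. So it stays in $\mathcal C$, is nonzero after time $t_0$, and has norm at most $2v$. Its final norm is at most
\[
e^{-A}u+1.01\,g\tau\le(1-2\delta)v+1.01\,\delta v\le(1-\delta/10)v.
\]

Otherwise Lemma~\ref{Lem:Turn} applies. By~\eqref{Eq:Turn}, $\|\dot X\|\le1.01u$ and $\dot\xi\ge0.24u\ge\max\{v/10,\|\dot X\|/5\}$. Hence
\[
\|H_t-H_{t'}\|\le3\|Q_t-Q_{t'}\|\le\tfrac{c_*}{20}\,\omega(10|\xi_t-\xi_{t'}|)\le\tfrac{c_*}2\,\omega(|\xi_t-\xi_{t'}|).
\]
The final velocity is planar and within $u/100$ of $u\,\dir(\pi/6)$, so it lies in $\mathcal C$. Since $\int_0^1\sin\vartheta(s)\,ds\ge0.35$, the potential increases by at least $0.3\,gu\tau\ge0.15\,\delta v^2$. The energy does not increase and $H=I$ at both ends. So the final squared speed is at most $(1-0.3\delta)v^2\le(1-\delta/10)^2v^2$.
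\end{proof}

We apply Lemma~\ref{Lem:Speed} on consecutive intervals, starting from rest. By~\eqref{Eq:Speed}, the resulting curve is $5$-Lipschitz as a function of $\xi$. Since $H=I$ at the ends of each interval, $\|H_t-H_{t'}\|\le c_*\omega(|\xi_t-\xi_{t'}|)$ for all $t,t'$. Lemma~\ref{Lem:Extension} then gives an $h\in\Hc_\omega$ for which the curve solves~\eqref{Eq:EL}. If finitely many intervals are used, $h$ is $C^\infty$.

\subsection{The hard problems}

\begin{proof}[Proof of Theorem~\ref{Thm:Threshold}(b)]
Rotate the plane so that $\nabla f(x_0)=(0,g)$. Cutting off the nonlinear part of $f$ outside a small neighborhood of $x_0$, we obtain a function $\phi$ as in~\eqref{Eq:Model} that equals $f$ on a ball around $x_0$. Since $K=\infty$, Lemma~\ref{Lem:Speed} applies for every $v>0$, with planar controls and planar motion.

Choose $v_0\le g/10$, and define $t_0=0$, $v_k=v_0e^{-t_k}$ and $t_{k+1}=t_k+\delta v_k/g$. Then $t_{k+1}-t_k\le\delta/10$, so $v_{k+1}\ge(1-\delta/10)v_k$. We may therefore apply the lemma with $v=v_k$ on $[t_k,t_{k+1}]$ for every $k$. The times $t_k$ tend to infinity, since otherwise their increments would be bounded below. The total length is at most
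\[
\sum_k2v_k(t_{k+1}-t_k)\le4v_0\int_0^\infty e^{-t}\,dt=4v_0.
\]
For small $v_0$ this is at most $\varepsilon$, and the curve stays in the ball where $\phi=f$. It converges to a point $x_\infty$, which it never reaches because $\xi_t$ is strictly increasing. Lemma~\ref{Lem:Extension} with $d=2$ supplies $h$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{Thm:Rate}]
For $0<g'\le g$, consider
\begin{equation}\label{Eq:Hard}
f(x,y,z)=\min_{x',y'}\Big\{\max\{g'|x'|,\,g|y'|\}+\tfrac L2(x-x')^2+\tfrac L2(y-y')^2\Big\}+\tfrac L2z^2.
\end{equation}
The first term is a Moreau envelope, so $f$ is convex and $\nabla f$ is $L$-Lipschitz. The unique minimizer is the origin, where $f=0$. On the region $g(y-g/L)>g'|x|$ we have
\begin{equation}\label{Eq:Linear}
f(x,y,z)=gy-\frac{g^2}{2L}+\frac L2z^2,
\end{equation}
which has the form~\eqref{Eq:Model}.

Take $g'=g\le LR/8$ and $x_0=(0,R/2,0)$. The envelope is nonnegative and at least $g\max\{|x|,|y|\}-g^2/(2L)$. So the initial level set lies in $\{|x|,|y|\le R/2,\ z^2\le R^2/8\}$, and~\eqref{Eq:R} holds. On the ball of radius $R/8$ around $x_0$, formula~\eqref{Eq:Linear} is valid and $f\ge gR/4$. It remains to keep the particle in this ball until time $T$, with $g$ as large as possible. We have two ways to do so.

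First, let $h=\frac12\|\cdot\|^2$. The distance traveled is at most $gT^2/2$, so we can take $g=\min\{LR/8,\,R/(4T^2)\}$.

Second, let $v=R/(16T)$ and $g=\min\{LR/8,\,c_2v^2\Gamma(v/\sqrt L)\}$. Apply Lemma~\ref{Lem:Speed} to the potential~\eqref{Eq:Linear} on finitely many intervals that cover $[0,T]$. This gives a $C^\infty$ function $h\in\Hc_\omega$ for which the distance traveled by time $T$ is at most $2vT=R/8$. Up to that time the curve is also the trajectory for~\eqref{Eq:Hard}.

Since $\Gamma(v/\sqrt L)\ge\Gamma(R/(\sqrt LT))$, the larger of the two values of $gR/4$ is at least the left side of~\eqref{Eq:Rate}.
\end{proof}

\section{Further explorations: Nesterov's damping}\label{Sec:Further}

The damping~\eqref{Eq:Damping} depends on the geometry. We now ask what happens with the customary choice
\begin{equation}\label{Eq:Nest}
a_t=\frac r{t+L^{-1/2}},\qquad r>0.
\end{equation}
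In this section we measure a problem by its initial distance $R_0=\|x_0-x^*\|$ and place no bound on its level set. The proof of the following result is in Appendix~\ref{App:Nest}.

\begin{theorem}\label{Thm:Nest}
Let $\omega(s)=\min\{2,Ms^\theta\}$, and consider $C^\infty$ functions $h\in\Hc_\omega$.
\begin{enumerate}
\item[(a)] If $\theta=1$ and $r\ge18+10MR_0$, the damping~\eqref{Eq:Nest} gives $f(X_t)-f(x^*)\le4rR_0^2/t^2$.
\item[(b)] If $\theta=1$, then for any damping and any $T$ with $1+\int_0^Ta_t\,dt\le cMR_0$, there is a problem in $\R^3$ with $f(X_t)-f(x^*)\ge LR_0^2/8$ for all $t\le T$.
\item[(c)] If $\frac12<\theta<1$ and $r,M,L,R_0$ are fixed, the worst-case error at time $T$ under~\eqref{Eq:Nest} is $\Omega\big((\log T)^{-(1+\theta)/(1-\theta)}\big)$.
\end{enumerate}
\end{theorem}

Thus, for a Lipschitz Hessian and large $MR_0$, the value $r=3$ can need time $e^{cMR_0}/\sqrt L$ to bring the error below $LR_0^2/8$. A value of $r$ of order $MR_0$ needs only time $O(\sqrt{MR_0/L})$. Part (a) follows the idea in~\cite{AOBL} of raising the damping to absorb a geometric error term.

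\section{Discussion}\label{Sec:Disc}

The guarantee of~\cite{WWJ} involves $h$ only through $D_h(x^*,x_0)$. Our results show that no prescribed nonnegative damping gives the Hessian Lagrangian a guarantee of this kind. Convergence requires $K<\infty$, and by~\eqref{Eq:Zeta} the worst-case rate is $O(1/T^2)$ exactly when $\omega(s)=O(s)$. The Bregman divergence is therefore responsible for the behavior of the flow, and not only for the simplicity of its analysis.

Some questions remain open. Our hard metrics depend on the damping and, in Theorems~\ref{Thm:Rate} and~\ref{Thm:Nest}, on the time $T$. We do not know whether one metric can be hard for all dampings, or whether a damping that reacts to the trajectory can do better than~\eqref{Eq:Rate}. The examples for Theorem~\ref{Thm:Nest}(b,c) have long level sets, and we have not shown the same slowdown under~\eqref{Eq:R}. Finally, our upper bounds assume that $\nabla^2h$ is well conditioned, which excludes the entropy and barrier functions.

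\appendix

\section{Proofs of results}\label{App}

\subsection{Proof of Lemma~\ref{Lem:Transport}}\label{App:Transport}

Give covectors at time $t$ the norm $\langle p,H_t^{-1}p\rangle^{1/2}$. Differentiating shows that $\Psi(t,s)$ is an isometry from the norm at time $s$ to the norm at time $t$. Let $|\cdot|$ denote the corresponding operator norms. They are within a factor $2$ of $\|\cdot\|$.

Put $A(t,s)=I+\frac12(H_t-H_s)H_s^{-1}$. Fix a compact time interval. Let $e(\ell)$ be the supremum of $|\Psi(t,s)-A(t,s)|$ over times $s,t$ in that interval, in either order, between which the trajectory has length at most $\ell$. Since $\nabla^3h$ is bounded on this part of the trajectory, $e(\ell)=O(\ell^2)$ as $\ell\to0$, with a constant that may depend on $h$.

Given such $s$ and $t$, choose a time $u$ that divides the length in half. Then
\[
A(t,u)A(u,s)-A(t,s)=\tfrac12(H_t-H_u)(H_u^{-1}-H_s^{-1})+\tfrac14(H_t-H_u)H_u^{-1}(H_u-H_s)H_s^{-1}
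\]
has norm at most $C\omega(\ell)^2$. Also $\Psi(t,s)=\Psi(t,u)\Psi(u,s)$ is a product of isometries. Therefore $e(\ell)\le2e(\ell/2)+e(\ell/2)^2+C\omega(\ell)^2$, which implies
\[
\log(1+e(\ell))\le2\log(1+e(\ell/2))+C\omega(\ell)^2.
\]
We iterate with $\ell_j=2^{-j}\ell$. Since $2^je(\ell_j)\to0$,
\[
\log(1+e(\ell))\le C\ell\sum_{j\ge0}\frac{\omega(\ell_j)^2}{\ell_j}\le2C\ell\sum_{j\ge0}\int_{\ell_j}^{2\ell_j}\frac{\omega(s)^2}{s^2}\,ds\le2C\ell K.
\]
For $\ell K\le1$ this gives $e(\ell)\le C\ell K$. Together with $\|A(t,s)-I\|\le\omega(\ell)$, it proves the lemma. \qed

\subsection{Proof of Lemma~\ref{Lem:Virial}}\label{App:Virial}

Let $\eta=C\ell\Gamma(\ell)$ be the bound in Lemma~\ref{Lem:Transport}. Since $\ell\Gamma(\ell)\le\ell K+\sqrt{\ell K}$, we can choose $c_1$ so that $\eta\le\frac12$.

Let $\sigma_t=\int_0^t\|\dot X\|$. Let $t(u)$ be the first time at which $\sigma_t=u$, with $t(u)=0$ for $u\le0$. The matrix $\Psi(t(u),0)$ is continuous in $u$, because $\Psi(\cdot,0)$ is constant on any interval where $\sigma$ is constant. Define
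\[
Z_t=\frac1\ell\int_{\sigma_t-\ell}^{\sigma_t}\Psi(t(u),t)\,du,\qquad\bar P_t=Z_tP_t.
\]
Then $\|Z_t-I\|\le\eta$, so $\|\bar P_t-P_t\|\le2\eta\|\dot X_t\|$ and $\|\bar P_t\|\le3\|\dot X_t\|$. By~\eqref{Eq:Mom}, for fixed $s$ the derivative of $\Psi(s,t)P_t$ is $-\Psi(s,t)(a_tP_t+\nabla f(X_t))$. Hence
\begin{equation}\label{Eq:Avg}
\frac d{dt}\bar P_t=\frac{\|\dot X_t\|}\ell\big(I-\Psi(t(\sigma_t-\ell),t)\big)P_t-a_t\bar P_t-Z_t\nabla f(X_t).
\end{equation}
The first term has norm at most $C\Gamma(\ell)\|\dot X_t\|^2$.

The factor $Z_t$ perturbs the gradient, and we compensate for it by tilting the usual multiplier $X_t-x^*$. Write $G_t=\nabla f(X_t)$, and set
\[
N_t=\frac{G_t}{\sqrt{\|G_t\|^2+L^2\ell^2}},\qquad m_t=X_t-x^*+2\eta RN_t,\qquad\V_t=\langle\bar P_t,m_t\rangle.
\]
Then $\|m_t\|\le2R$, which gives the bound on $\V_t$. The map $G\mapsto N$ is $1/(L\ell)$-Lipschitz, so $\|\dot N_t\|\le\|\dot X_t\|/\ell$ almost everywhere. Thus
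\[
\langle\bar P_t,\dot m_t\rangle\le C(1+R\Gamma(\ell))\|\dot X_t\|^2.
\]
The first term of~\eqref{Eq:Avg}, paired with $m_t$, obeys the same bound. For the second term we use $\dot D_t=\langle P_t,X_t-x^*\rangle$ to get
\[
-a_t\langle\bar P_t,m_t\rangle\le-a_t\dot D_t+Ca_t\eta R\|\dot X_t\|\le-a_t\dot D_t+CR\Gamma(\ell)\big(\|\dot X_t\|^2+a_t^2\ell^2\big).
\]
For the third term, convexity gives $\langle Z_tG_t,X_t-x^*\rangle\ge f(X_t)-f(x^*)-\eta R\|G_t\|$. We also have $\langle Z_tG_t,N_t\rangle\ge\frac12(\|G_t\|-L\ell)$. The terms in $\|G_t\|$ cancel, leaving
\[
-\langle Z_tG_t,m_t\rangle\le-(f(X_t)-f(x^*))+\eta RL\ell.
\]
Adding these estimates and using $\E_t\le f(X_t)-f(x^*)+\|\dot X_t\|^2$ gives~\eqref{Eq:Virial}. \qed

\subsection{Proof of Lemma~\ref{Lem:Extension}}\label{App:Extension}

We follow Whitney's construction, with a modification near the curve that makes the result smooth there. Write $E=H-I$, $\tilde\omega=c_*\omega$ and $E[p,q]=\langle Ep,q\rangle$. Let $F$ be the image of $X$. For $x\in\R^d$, let $\varrho(x)$ be the distance to $F$, and let $X(\xi_x)$ be a nearest point.

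\paragraph{Polynomials along the curve.}
For $\xi<\xi_1$ define
\[
\Pi_\xi(x)=\frac12\int_{\xi_0}^\xi E'(u)[x-X(u),x-X(u)]\,du.
\]
This is a quadratic polynomial with Hessian $E(\xi)$. Integration by parts gives
\begin{align*}
\Pi_{\xi'}(x)-\Pi_\xi(x)&=\tfrac12\big(E(\xi')-E(\xi)\big)[x-X(\xi'),x-X(\xi')]\\
&\quad+\int_\xi^{\xi'}\big(E(u)-E(\xi)\big)[X'(u),x-X(u)]\,du.
\end{align*}
This formula also defines $\Pi_{\xi_1}$ by continuity. It shows that if $|\xi-\xi'|$ and $\|x-X(\xi)\|$ are at most a constant times $\varrho$, then
\begin{equation}\label{Eq:Compat}
\|\nabla^j(\Pi_{\xi'}-\Pi_\xi)(x)\|\le C\varrho^{2-j}\tilde\omega(\varrho),\qquad0\le j\le3.
\end{equation}

\paragraph{A smooth local extension.}
Extend $E'$ by zero to the left of $\xi_0$, and put $\psi_0(x)=\Pi_{\langle x,n\rangle}(x)$. This function is $C^\infty$ on $\{\langle x,n\rangle<\xi_1\}$. Let $F'=F\setminus\{X(\xi_1)\}$. If $E=0$ near $\xi_1$, we extend $E'$ by zero on the right as well; then $\psi_0$ is $C^\infty$ everywhere, and we let $F'=F$.

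From the definition, $|\psi_0(x)-\Pi_\xi(x)|\le C\sup\|E'\|\,\|x-X(\xi)\|^3$, where the supremum is taken between $\xi$ and $\langle x,n\rangle$. So at $X(\xi)\in F'$ the second-order Taylor polynomial of $\psi_0$ is $\Pi_\xi$, and $\|\nabla^3\psi_0\|\le C\|E'(\xi)\|$.

Let $\mu=\lim_{s\to0}\tilde\omega(s)/s\in(0,\infty]$, so that $\|E'\|\le\mu$. By continuity of $\nabla^3\psi_0$, for $x\notin F$ close enough to a given point of $F'$ we have $\|\nabla^3\psi_0\|\le C\tilde\omega(\varrho(x))/\varrho(x)$ on the segment from $X(\xi_x)$ to $x$. This holds whether $\mu$ is finite or infinite. By Taylor's theorem, there is an open set $\mathcal N\supset F'$ such that $\psi=\psi_0$ satisfies
\begin{equation}\label{Eq:Jet}
\|\nabla^j(\psi-\Pi_{\xi_x})(x)\|\le C\varrho(x)^{2-j}\tilde\omega(\varrho(x)),\qquad0\le j\le3,
\end{equation}
for all $x\in\mathcal N\setminus F$. Here $\xi_x$ is held fixed when differentiating.

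\paragraph{Gluing.}
Whitney's decomposition~\cite[Chapter~VI, Section~1]{Stein} provides a locally finite smooth partition of unity $(\varphi_i)$ on $\R^d\setminus F$ with the following properties. The supports have bounded overlap. On each support, $\varrho$ is comparable to the diameter of that support. Finally, $\|\nabla^j\varphi_i\|\le C\varrho^{-j}$ for $j\le3$.

If the support of $\varphi_i$ lies in $\mathcal N$, let $\psi^{(i)}=\psi_0$. Otherwise let $\psi^{(i)}=\Pi_{\xi_{x_i}}$ for a point $x_i$ of the support. Define $\psi=\sum_i\varphi_i\psi^{(i)}$ off $F$, and $\psi(X(\xi))=\Pi_\xi(X(\xi))$ on $F$. By~\eqref{Eq:Compat} and the choice of $\mathcal N$, each $\psi^{(i)}$ satisfies~\eqref{Eq:Jet} on the support of $\varphi_i$. By the product rule, $\psi$ satisfies~\eqref{Eq:Jet} everywhere off $F$.

Near each point of $F'$ we have $\psi=\psi_0$. So $\psi$ is $C^\infty$ outside $F\setminus F'$, and $\nabla^2\psi=E$ along $F'$. At the endpoint, \eqref{Eq:Compat} and~\eqref{Eq:Jet} give $\nabla^j(\psi-\Pi_{\xi_1})(x)=o(\|x-X(\xi_1)\|^{2-j})$ for $j\le2$. Hence $\psi\in C^2(\R^d)$, with Hessian $E(\xi_1)$ there.

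It remains to bound the modulus. Let $s=\|x-y\|>0$. If $s\le\varrho(x)/2$, then~\eqref{Eq:Jet} with $j=3$ gives
\[
\|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le Cs\,\tilde\omega(\varrho(x))/\varrho(x)\le C\tilde\omega(s).
\]
Otherwise $\varrho(x)$, $\varrho(y)$ and $|\xi_x-\xi_y|$ are at most $6s$. The same bound then follows from~\eqref{Eq:Jet} with $j=2$ and the hypothesis on $H$. Choose $c_*$ so that $C\tilde\omega\le\omega/4$. Since $\nabla^2\psi(X(\xi_0))=0$, we get $\|\nabla^2\psi\|\le\frac14\sup\omega\le\frac12$. Thus $h=\frac12\|\cdot\|^2+\psi$ has the required properties. \qed

\subsection{Proof of Lemma~\ref{Lem:Turn}}\label{App:Turn}

Use $s=(t-t_0)/\tau$ as time and $u\tau$ as the unit of length. Dots now denote derivatives in $s$, and we identify planar vectors with elements of $\R^2$. The system keeps the form~\eqref{Eq:Control}, with initial velocity $\dir(\vartheta_0)$. The rescaled damping $\hat a$ has $\int_0^1\hat a\le4\delta$, the rescaled planar gradient $G$ has $\|G\|\le4\delta$, and the stiffness in $z$ is $\nu^2$, where $\nu=\sqrt L\tau$.

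Put $\Lambda=v\tau$ and $\rho=v/\sqrt L$, so that $\nu=\Lambda/\rho$. The last hypothesis of the lemma reads $\Lambda K+\nu\omega(\rho)\ge C_1$, so one of the two terms is at least $C_1/2$. The required bound on the control is
\begin{equation}\label{Eq:Mod}
\|Q(s)-Q(s')\|\le\frac{c_*}{60}\,\omega(\Lambda|s-s'|).
\end{equation}
All implied constants below are absolute.

\paragraph{Case 1: $\Lambda K\ge C_1/2$ (loops at many scales).}
We first select the scales. Let $\ell_0=\Lambda$. Given $\ell_j$, let $\ell_{j+1}$ be the largest $\ell>0$ with
\[
\omega(\ell)\le\tfrac12\omega(\ell_j)\qquad\text{and}\qquad\omega(\ell)/\ell\ge2\,\omega(\ell_j)/\ell_j,
\]
and stop if there is none. Then $\ell_{j+1}\le\ell_j/4$. Summing two geometric series gives
\begin{equation}\label{Eq:Lac}
\sum_j\omega(\ell_j)\min\{1,\ell/\ell_j\}\le4\,\omega(\ell)\qquad\text{for all }\ell>0.
\end{equation}
One of the two defining inequalities is an equality at $\ell_{j+1}$. So throughout $[\ell_{j+1},\ell_j]$, either $\omega(\ell)\le2\omega(\ell_{j+1})$ or $\omega(\ell)/\ell\le2\omega(\ell_j)/\ell_j$. If the sequence stops at $\ell_j$, the second bound holds on $(0,\ell_j]$. Integrating these bounds and using $\omega\le2$, we get
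\[
K-\frac4\Lambda\le\int_0^\Lambda\frac{\omega(\ell)^2}{\ell^2}\,d\ell\le8\sum_j\frac{\omega(\ell_j)^2}{\ell_j}.
\]
For $C_1>40$ we can therefore keep finitely many scales such that $\Lambda\sum_j\omega(\ell_j)^2/\ell_j\ge C_1/20$.

Let $\nu_j=\Lambda/\ell_j\ge1$ and $\varepsilon_j=c_3\omega(\ell_j)$, where $c_3$ is a small constant. Then $\sum_j\varepsilon_j\le4c_3$. Define
\[
\lambda=\frac{4(\pi/6-\vartheta_0)}{\sum_j\varepsilon_j^2\nu_j},\qquad b=\chi\sum_j\varepsilon_j\cos\nu_js,\qquad m=-\lambda\chi\sum_j\varepsilon_j\sin\nu_js,\qquad Q=\begin{pmatrix}1&0\\b&e^m\end{pmatrix},
\]
and let $Q$ act as the identity on $z$. Then $z\equiv0$. Once $c_3$ is fixed, a large $C_1$ ensures $|\lambda|\le1$. The increment of the $j$-th term of $b$ or $m$ is at most $C\varepsilon_j\min\{1,\nu_j|s-s'|\}$. So~\eqref{Eq:Lac} gives~\eqref{Eq:Mod} for small $c_3$.

For this $Q$, the matrix $\Omega$ generates a counterclockwise rotation at rate $\frac12(\dot b-b\dot m)$. The accumulated angle is $\Theta(s)=\frac12b(s)-\frac12\int_0^sb\dot m$, and
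\[
-b\dot m=\lambda\chi^2\sum_{j,k}\varepsilon_j\varepsilon_k\nu_k\cos\nu_js\,\cos\nu_ks+O(c_3^2).
\]
The nonoscillating part of the double sum is $\frac12\sum_j\varepsilon_j^2\nu_j$. Every other term has a frequency $|\nu_j\pm\nu_k|\ge\frac34\nu_k$. Integrating by parts, such a term contributes $O(\varepsilon_j\varepsilon_k)$ to $\int_0^sb\dot m$. By the choice of $\lambda$,
\[
\Theta(s)=\vartheta(s)-\vartheta_0+O(c_3).
\]
Planar rotations commute, so variation of constants in~\eqref{Eq:Control} gives $U(s)=\dir(\vartheta_0+\Theta(s))+O(\delta)$. Hence $\dot X=Q^{-1}U=\dir(\vartheta(s))+O(c_3+\delta)$. This proves~\eqref{Eq:Turn} for small $c_3$ and $\delta$. This case always applies when $K=\infty$.

\paragraph{Case 2: $\nu\omega(\rho)\ge C_1/2$ (resonance).}
Here $\nu\ge C_1/4$. We excite a small oscillation in $z$, use it to turn, and then remove it.

Let $e_3$ be the unit vector in the $z$ direction, and take $Q=I+be_3^\top$ for a planar vector $b(s)$. Then $U=(W,\dot z)$, where $W=(\dot x,\dot y)+b\dot z$, and~\eqref{Eq:Control} becomes
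\[
\dot W=\tfrac12\dot z\,\dot b-\hat aW-G,\qquad\ddot z+\nu^2z=-\tfrac12\langle\dot b,W\rangle-\hat a\dot z+\langle b,G\rangle.
\]
We set
\[
w=e^{-i\nu s}(\dot z+i\nu z)\in\mathbb C,\qquad b=\frac4\nu\operatorname{Im}\big(\beta(s)e^{i\nu s}\big).
\]
Here $\beta\in C_c^\infty((0,1);\mathbb C^2)$ is chosen below, and $\beta$ and $\dot\beta$ will be bounded by absolute constants. By concavity of $\omega$,
\[
\|b(s)-b(s')\|\le\frac C\nu\min\{1,\nu|s-s'|\}\le\frac{2C}{C_1}\,\omega(\rho)\min\Big\{1,\frac{\Lambda|s-s'|}\rho\Big\}\le\frac{2C}{C_1}\,\omega(\Lambda|s-s'|).
\]
This gives~\eqref{Eq:Mod} for large $C_1$.

We have $\dot z=\operatorname{Re}(e^{i\nu s}w)$ and $\dot w=e^{-i\nu s}(\ddot z+\nu^2z)$. So $Y=(W,w)$ satisfies
\begin{equation}\label{Eq:Osc}
\begin{aligned}
\dot W&=\operatorname{Re}(\beta\bar w)+\operatorname{Re}(e^{2i\nu s}\beta w)+r_1,\\
\dot w&=-\beta^\top W-e^{-2i\nu s}\bar\beta^\top W+r_2,
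\end{aligned}
\end{equation}
where $\|r_1\|+|r_2|\le C(\nu^{-1}+\hat a)\|Y\|+C\delta$. By Gr\"onwall's inequality, $Y$ is bounded, and hence so is $\int_0^1\|\dot Y\|$. Integrating by parts, the oscillating terms in~\eqref{Eq:Osc} have integral $O(1/\nu)$ over every subinterval. A second use of Gr\"onwall's inequality gives
\begin{equation}\label{Eq:Close}
\|Y(s)-Y^\circ(s)\|\le C(\nu^{-1}+\delta),
\end{equation}
where $Y^\circ=(W^\circ,w^\circ)$ solves the averaged system
\begin{equation}\label{Eq:Mean}
\dot W^\circ=\operatorname{Re}(\beta\,\overline{w^\circ}),\qquad\dot w^\circ=-\beta^\top W^\circ,\qquad Y^\circ(0)=(\dir(\vartheta_0),0).
\end{equation}

We now prescribe $Y^\circ$ and solve for $\beta$. Fix smooth functions $\chi_1,\chi_2\colon[0,1]\to[0,1]$. The first has compact support in $(0,1)$ and equals $1$ on the support of $\chi$. The second vanishes on $[0,\frac12]$ and equals $1$ near $1$. Let $\alpha=10^{-3}$, and let $J$ be the rotation by $\pi/2$. For a parameter $\lambda\in\mathbb C$ with $|\lambda|\le\alpha$, put
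\[
w^\circ=\alpha\chi_1+\lambda\chi_2,\qquad W^\circ=\sqrt{1-|w^\circ|^2}\;\dir(\vartheta),\qquad\beta=-\frac{\dot w^\circ\,W^\circ}{\|W^\circ\|^2}+\frac{\dot\vartheta}\alpha JW^\circ.
\]
Since $w^\circ=\alpha$ wherever $\dot\vartheta\ne0$, substitution verifies~\eqref{Eq:Mean}. The function $\beta$ has compact support in $(0,1)$, and $\beta$ and $\dot\beta$ are bounded uniformly in $\lambda$ and $\vartheta_0$.

Take $C_1$ large and $\delta$ small, so that $\|b\|\le1$ and the right side of~\eqref{Eq:Close} is at most $\alpha$. Then $|w|\le3\alpha$. This gives $Lz^2\le v^2$ in the original units, and
\[
\|\dot X-\dir(\vartheta)\|\le\|W-\dir(\vartheta)\|+(1+\|b\|)\,|\dot z|\le\alpha+4\alpha^2+6\alpha<\tfrac1{100}.
\]
Finally, $w^\circ(1)=\lambda$. By~\eqref{Eq:Close}, the continuous map $\lambda\mapsto\lambda-w(1)$ sends the disk $|\lambda|\le\alpha$ into itself. Brouwer's theorem gives a fixed point, and for that parameter $w(1)=0$. This means $z=\dot z=0$ at the end of the interval. \qed

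\subsection{Proof of Theorem~\ref{Thm:Nest}}\label{App:Nest}

For (a), put $s=t+L^{-1/2}$ and consider the Lyapunov function
\[
\mathcal G_t=(r-1)D_t+s\langle P_t,X_t-x^*\rangle+\tfrac12s^2\E_t.
\]
We have $\|\dot H_t\|\le M\|\dot X_t\|$. By~\eqref{Eq:Energy}, \eqref{Eq:Mom} and convexity,
\[
\dot{\mathcal G}_t\le s\,\langle H_t\dot X_t,\dot X_t\rangle\Big(\frac32+M\|X_t-x^*\|-\frac r2\Big).
\]
This is nonpositive as long as $\|X_t-x^*\|\le5R_0$. Next, $D_t\ge\frac14\|X_t-x^*\|^2$ and
\[
s\langle P_t,X_t-x^*\rangle\ge-\tfrac14s^2\langle H_t\dot X_t,\dot X_t\rangle-2\|X_t-x^*\|^2.
\]
Since $r\ge18$, these give
\[
\mathcal G_t\ge\tfrac r8\|X_t-x^*\|^2+\tfrac12s^2(f(X_t)-f(x^*)).
\]
Initially $\mathcal G_0\le2rR_0^2$. So $\|X_t-x^*\|\le4R_0$ up to the first time at which this distance equals $5R_0$, and hence there is no such time. Therefore $\mathcal G_t\le2rR_0^2$ for all $t$, which proves (a).

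For (b) and (c), suppose that $v>0$ and $0<\Gamma_0\le\Gamma(v/\sqrt L)$ are such that $g=c_2v^2\Gamma_0\le LR_0/4$. Start from $(0,R_0,0)$, and apply Lemmas~\ref{Lem:Speed} and~\ref{Lem:Extension} to the potential~\eqref{Eq:Linear} on finitely many intervals that cover $[0,T]$. The energy identity and~\eqref{Eq:Speed} give
\[
g(R_0-y_t)\le Cv^2\Big(1+\int_0^Ta\Big)\qquad\text{for }t\le T.
\]
Thus, for a suitable absolute constant $C_2$, we have $y_t\ge3R_0/4$ on $[0,T]$ provided that
\begin{equation}\label{Eq:Weak}
\Gamma_0R_0\ge C_2\Big(1+\int_0^Ta\Big).
\end{equation}
The first coordinate is at most $2vT$ in absolute value. So for small $g'$ the curve stays in the region where~\eqref{Eq:Hard} equals~\eqref{Eq:Linear}. It is then the trajectory for~\eqref{Eq:Hard} up to time $T$, and its error is at least $gR_0/2$ throughout.

In (b) we have $K=4M$. Take $\Gamma_0=M$ and choose $v$ so that $g=LR_0/4$. Then~\eqref{Eq:Weak} is the hypothesis of (b), and the error is at least $LR_0^2/8$.

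In (c), take $v=\sqrt L\rho$ and $\Gamma_0=M\rho^{\theta-1}$, with $\rho$ chosen to give equality in~\eqref{Eq:Weak}. Since $\int_0^Ta=r\log(1+\sqrt LT)$, the length $\rho$ is of order $(\log T)^{-1/(1-\theta)}$. For large $T$ we have $\Gamma_0=\omega(\rho)/\rho$ and $g=c_2LM\rho^{1+\theta}\le LR_0/4$. The error is then at least $\frac12c_2LMR_0\rho^{1+\theta}$, as claimed. \qed

\end{document}
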